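\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tri}[1]{\left|\!\left|\!\left|#1\right|\!\right|\!\right|}
\newcommand{\step}[2]{\medskip\noindent\emph{\textbf{Step #1.} #2.}}

\begin{document}

\title[Fifth-order KP: unique continuation and large-data control]
{Unique continuation for weak solutions of the fifth-order KP equation and large-data stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

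\begin{abstract}
We prove that two weak solutions of the nonlinear fifth-order Kadomtsev--Petviashvili equation which are locally in $L^\infty_tL^2_{x,y}$ coincide in a space--time box as soon as they coincide for all $x$ in a set of positive measure. We then consider solutions with zero mean in $x$ on $\T\times\R$ or $\T^2$, damped by the feedback $GD_x^5G$ in a vertical strip. For either sign of the dispersion, the closed-loop equation is globally well posed in $H^s$ for all $s\ge0$, and solutions of every size decay exponentially at a rate independent of the data. Exact controllability in $H^s$ holds in any time for data that are small in $L^2$, and in a sufficiently long time for arbitrary data. Capistrano-Filho and Nascimento had treated unique continuation for the free linear flow, and stabilization and control for small data with $s>2$ on $\T\times\R$. The main tools are a Carleman estimate with sources in $L^2_tL^1_{x,y}$ and a smoothing effect of every order less than $3/2$ in $x$.
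\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the fifth-order Kadomtsev--Petviashvili (KP5) equation
\begin{equation}\label{kp}
\partial_tu+Lu+u\partial_xu=0,\qquad L:=\beta\partial_x^5+\gamma\partial_x^{-1}\partial_y^2,
\end{equation}
on $\Omega=\T_x\times Y$, where $\T=\R/2\pi\mathbb Z$ and $Y$ is either $\R$ or $\T$. Here $\beta\in\R\setminus\{0\}$ and $\gamma=\pm1$, and $\beta\gamma$ may have either sign. The unknown is real and has zero mean in $x$, so that $\partial_x^{-1}$ is the multiplier $1/(ik)$. Differentiating in $x$ gives the local equation
\begin{equation}\label{kploc}
\cP u+\tfrac12\partial_x^2(u^2)=0,\qquad \cP:=\partial_x\partial_t+\beta\partial_x^6+\gamma\partial_y^2,
\end{equation}
which makes sense in any open subset of $\R^3$ for $u\in L^2_{\rm loc}$.

\subsection{Background and motivation}
The KP equations go back to \cite{KP}. For the Cauchy problem of the fifth-order model, including periodic geometries, see \cite{ST,GPS,Ro}. Local unique continuation for broad classes of evolution equations with bounded coefficients is due to Saut and Scheurer \cite{SS} and Isakov \cite{Is}. For third-order KP equations, Panthee \cite{Pa} and Esfahani and Pastor \cite{EP} showed that a smooth solution with compact support during a time interval is zero. De Moura, Nascimento and Santos \cite{MNS} used a result of this type to stabilize a higher-order KP-II equation on a bounded domain.

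Internal control of the periodic KdV equation was initiated by Russell and Zhang \cite{RZ} and extended to large data by Laurent, Rosier and Zhang \cite{LRZ}. Feedback laws that regularize the solution were used by Linares and Rosier \cite{LR} for the Benjamin--Ono equation, and by Flores and Smith \cite{FS} for the fifth-order KdV equation. On $\T^2$, Rivas and Sun \cite{RS} controlled small solutions of KP-II from a vertical strip, and Sun \cite{Su} did the same for the linear KP-I equation.

The closest work is that of Capistrano-Filho and Nascimento \cite{CN}, on $\T\times\R$. Their Theorem 1.1 is a unique continuation property from an open vertical strip for the linear equation with constant coefficients. Their Theorems 1.2 and 1.3 state exponential stabilization and exact controllability for small data in $H^s$, $s>2$. They leave open the range $0\le s\le2$ \cite[Remark 1.1]{CN} and the case of the torus \cite[Section 7.2]{CN}. We settle both questions for their feedback law, remove the smallness assumption, and prove unique continuation for the nonlinear equation itself.

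\subsection{Functional framework and feedback law}
Let $H^s_0(\Omega)$ be the space of functions in $H^s(\Omega)$ with zero mean in $x$, and let $L^2_0=H^0_0$. Since $\partial_x^{-1}$ is bounded on it, $H^s_0$ is the space called $X_{s,0}$ in \cite{CN}. We write $D_x^r$ for the multiplier $|k|^r$ on the modes $k\ne0$. Fix any $g\in C^\infty(\T)$ with $g\ge0$ and $\int_\T g=1$, and put
\[
Gv:=g(x)\Bigl(v-\int_\T g(x')v(x',y)\,dx'\Bigr),\qquad B:=D_x^{5/2}G,\qquad B^*=GD_x^{5/2}.
\]
The control system of \cite{CN} is
\begin{equation}\label{ctrl}
\partial_tu+Lu+u\partial_xu+B^*Bu=B^*q,\qquad u(0)=u_0.
\end{equation}
Both $B^*Bu=GD_x^5Gu$ and $B^*q$ are supported in $\supp g\times Y$. The closed-loop equation is the case $q=0$. Uniqueness will hold in the class
\[
\mathcal U_T:=C([0,T];L^2_0)\cap L^4\bigl((0,T)\times Y;H^{1/20}(\T)\bigr).
\]
By the Sobolev inequality in $y$, this class contains $C([0,T];H^s_0)$ for $s\ge3/10$.

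\subsection{Main results}
The first theorem is local. It involves no boundary condition and no smoothness.

\begin{theorem}\label{thm:ucp}
Let $I,X,J$ be open intervals, let $Q=I_t\times X_x\times J_y$, and let $E\subset X$ be a set of positive measure. Suppose that $a$ is locally in $L^\infty_tL^2_{x,y}$ on $Q$ and that $v\in L^2_{\rm loc}(Q)$ satisfies
\begin{equation}\label{pot}
\cP v+\partial_x^2(av)=0\quad\text{in }\mathcal D'(Q).
\end{equation}
If $v=0$ a.e.\ in $I\times E\times J$, then $v=0$ a.e.\ in $Q$.

In particular, two solutions of \eqref{kploc} in $Q$ which are locally in $L^\infty_tL^2_{x,y}$ and agree a.e.\ in $I\times E\times J$ agree a.e.\ in $Q$.
\end{theorem}

A quantitative form of this theorem for open strips (Proposition \ref{prop:quant}) leads to stabilization without any restriction on the size of the data.

\begin{theorem}\label{thm:stab}
Let $Y=\R$ or $\T$. There is $\mu>0$, depending only on $\beta,\gamma,g,Y$, with the following property. For every $s\ge0$ and $u_0\in H^s_0(\Omega)$, problem \eqref{ctrl} with $q=0$ has a solution such that
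\[
u\in C([0,\infty);H^s_0),\qquad D_x^\sigma u\in L^2_{\rm loc}([0,\infty);H^s_0)\quad\text{for all }\sigma<3/2.
\]
For each $T>0$ it is the unique solution in $\mathcal U_T$. If $\|u_0\|_{L^2}\le R$, then
\begin{align}
\|u_0\|_{L^2}^2&\le e^{C_T(1+R^2)}\int_0^T\|Bu(t)\|_{L^2}^2\,dt&&\text{for all }T>0,\label{obs}\\
\|u(t)\|_{H^s}&\le C(s,R)\,e^{-\mu t}\|u_0\|_{H^s}&&\text{for all }t\ge0.\label{decay}
\end{align}
\end{theorem}

The last theorem gives exact controllability.

\begin{theorem}\label{thm:ctrl}
Let $Y=\R$ or $\T$, let $s\ge0$ and $T,R>0$. There are positive numbers $\delta(s,T)$ and $T_*(s,R)$ with the following property. Assume that
\[
\text{either}\quad R\le\delta(s,T)\quad\text{or}\quad T\ge T_*(s,R).
\]
Then for all $u_0,u_1\in H^s_0(\Omega)$ with $\|u_0\|_{L^2}+\|u_1\|_{L^2}\le R$ there is $q\in L^2(0,T;H^s_0)$ such that \eqref{ctrl} has a solution $u\in C([0,T];H^s_0)\cap\mathcal U_T$ with $u(T)=u_1$. Moreover,
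\[
\|q\|_{L^2(0,T;H^s)}\le C(s,T,R)\bigl(\|u_0\|_{H^s}+\|u_1\|_{H^s}\bigr).
\]
\end{theorem}

\begin{remark}
Some comments on these statements are in order.
\begin{itemize}
\item[a.] Theorem \ref{thm:ucp} applies to solutions on $\R^2$, on either cylinder and on $\T^2$. Every function $c(t)$ satisfies $\cP c=0$. Taking $a=0$ and subtracting $c(t)$, we recover \cite[Theorem 1.1]{CN} for the dispersive equation. Its parabolic regularization is covered by Remark \ref{rem:eps}.
\item[b.] In a local statement the zero set cannot spread in $y$ or in $t$. The planes $y=0$ and $t=0$ are characteristic for $\cP$, so $\cP v=0$ has smooth solutions whose support is a half-space bounded by either of them \cite[Theorem 8.6.7]{HoI}.
\item[c.] The statements in \cite{CN} also place the solution in $L^2_tH^{s+5/2}$, and ours do not. The linear estimate behind that assertion \cite[Proposition 3.3]{CN} does not hold. By Proposition \ref{prop:sharp}, the linear flow gains nothing in $y$. If $g$ vanishes on an arc, it gains at most two derivatives in $x$, and at most $3/2$ when $\beta\gamma>0$. None of the estimates of \cite{CN} is used below.
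\end{itemize}
\end{remark}

\subsection{Ideas and novelties of the proof}
The Fourier transform in $(t,y)$ turns $-\cP$ into the ordinary differential operator with symbol
\begin{equation}\label{p}
p(\xi)=\beta\xi^6+\tau\xi+\gamma\eta^2 .
\end{equation}
H\"ormander's inequality \cite{Ho55} says that, on functions supported in a fixed interval, $p$ controls all its derivatives. Since $p''=30\beta\xi^4$ depends on neither $\tau$ nor $\eta$, four derivatives in $x$ are gained uniformly. We use this fact in two ways.
\begin{itemize}
\item \textbf{A Carleman estimate with $L^1$ sources.} The nonlinearity consumes two of the four derivatives. The other two, together with dispersion in $y$, allow sources in $L^2_tL^1_{x,y}$. The potential then only needs to be bounded in the norm that the equation conserves. The estimate is explicit, so no compactness argument is needed. This matters because the flow has no compactness in $y$. Linear weights and Fourier analysis have been used for rough potentials before, for instance in \cite{KS,KPV}.
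\item \textbf{Smoothing under strong damping.} The feedback has the same order as the dispersion, and it is too strong to be a perturbation. At frequency $N$ we apply H\"ormander's inequality separately on each component of $\{g<1/N\}$. Cutting along level sets of the damping is an idea from damped waves \cite{BH,AL}. Working component by component lets us treat every smooth $g\ge0$.
\item \textbf{A bilinear estimate in $L^2$.} We combine the smoothing effect with Strichartz estimates on short time intervals, in the spirit of \cite{KT,HHK}. No resonance relation is used, so the sign of $\beta\gamma$ plays no role.
\end{itemize}

\subsection{Outline}
Section \ref{s:pre} collects notation and two lemmas. Sections \ref{s:lin} and \ref{s:non} treat the linear and the nonlinear Cauchy problems. Section \ref{s:ucp}, which is independent of these two, proves Theorem \ref{thm:ucp} and its quantitative form. Theorems \ref{thm:stab} and \ref{thm:ctrl} are proved in Section \ref{s:ctrl}, and Section \ref{s:end} lists some remaining questions.

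\section{Preliminaries: spaces, commutators and H\"ormander's inequality}\label{s:pre}

Unless otherwise stated, constants may depend on $\beta,\gamma,g,Y$ and on the regularity indices. A norm without subscript is an $L^2$ norm. In the linear theory functions may be complex valued.

\subsection{Function spaces}
On $\T$ or on $\Omega$, let $\cH^r$ be the space of distributions with zero mean in $x$ and finite norm $\|v\|_{\cH^r}=\|D_x^rv\|$. Fix $\sigma\in(1,3/2)$ and $T_0>0$, and let $0<T\le T_0$. Constants may depend on $T_0$ but not on $T$. For $v\in C([0,T];L^2_0)$ put
\begin{align*}
\|v\|_{Z_T}&:=\|v\|_{L^\infty_TL^2}+\|v\|_{L^2_T\cH^\sigma}+\|Bv\|_{L^2_TL^2},\\
\|v\|_{W_T}&:=\|v\|_{Z_T}+\|(\partial_t+L)v\|_{L^2_T\cH^{-5/2}}.
\end{align*}
For dyadic $M\ge1$, let $\Pi_M$ be the sharp projection on the transverse frequencies $M\le\langle\eta\rangle<2M$. It commutes with $L$, $G$ and $D_x$. We set $W^0_T=W_T$ and, for $s>0$,
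\[
\|v\|_{W^s_T}:=\|D_x^sv\|_{W_T}+\Bigl(\sum_MM^{2s}\|\Pi_Mv\|_{W_T}^2\Bigr)^{1/2}.
\]
These norms define Banach spaces, and $W_T^s\subset W_T\cap C([0,T];H^s_0)$.

\subsection{Commutators with the localization operator}
The operator $G$ is self-adjoint, takes values in functions of mean zero, and differs from multiplication by $g$ by an operator that is smoothing in $x$. For $\varphi\in C_c^\infty(\R\setminus\{0\})$ and $N\ge1$, write $\varphi_N=\varphi(-i\partial_x/N)$. The symbols $N^r\varphi(\xi/N)$ are bounded in the class $S^r$ for every $r$. The pseudodifferential calculus on $\T$ therefore gives, for $b\in C^\infty(\T)$ and $r\in\R$,
\begin{equation}\label{comm}
\begin{aligned}
\|[\varphi_N,b]v\|&\le CN^{-1-r}\|v\|_{H^r},\\
\|[\varphi_N,b]v+iN^{-1}b'(\varphi')_Nv\|&\le CN^{-2-r}\|v\|_{H^r}.
\end{aligned}
\end{equation}
For $s\in\R$ define $K_s:=D_x^sBD_x^{-s}-B$ on functions of mean zero. Then $D_x^sB^*D_x^{-s}=B^*+K_{-s}^*$.

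\begin{lemma}\label{lem:K}
If $v\in\cH^1(\T)$ and $Bv\in L^2(\T)$, then
\begin{equation}\label{glaeser}
\|g'v\|_{H^{3/2}}^2+\|K_sv\|^2\le C\bigl(\|Bv\|+\|v\|_{\cH^1}\bigr)\|v\|_{\cH^1}.
\end{equation}
Consequently, with $\kappa=(1-1/\sigma)/4$,
\begin{equation}\label{Ksmall}
\|K_sv\|_{L^2_TL^2}\le CT^\kappa\|v\|_{Z_T},\qquad \|Bv\|_{L^2_TH^s}\le C\|v\|_{W^s_T}\quad(s\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be smooth and $\Lambda=\langle\partial_x\rangle^{3/2}$. Since $g\ge0$, we have Glaeser's inequality $|g'|^2\le2\|g''\|_\infty g$. The operators $[\Lambda,g']$ and $g\Lambda-\Lambda G$ have order $1/2$. Hence
\[
\|g'v\|_{H^{3/2}}^2\le C(g\Lambda v,\Lambda v)+C\|v\|_{H^{1/2}}^2\le C\|Gv\|_{H^2}\|v\|_{H^1}+C\|v\|_{H^1}^2.
\]
This extends to $v\in H^1$ with $Gv\in H^2$, because the commutators of $G$ with mollifiers are uniformly bounded from $H^1$ to $H^2$. Next, $D_x^sGD_x^{-s}-G$ has order $-1$ and principal symbol $-isg'(x)/\xi$. Thus $\|K_sv\|\le C\|g'v\|_{H^{3/2}}+C\|v\|_{H^{1/2}}$, and \eqref{glaeser} follows.

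For \eqref{Ksmall}, integrate \eqref{glaeser} in $(t,y)$ and use the interpolation inequality $\|v\|_{L^2_T\cH^1}\le T^{2\kappa}\|v\|_{Z_T}$. The second bound follows from $D_x^sBv=(B+K_s)D_x^sv$.
\end{proof}

\subsection{An inequality on intervals}
The next lemma is a form of H\"ormander's inequality \cite{Ho55}. We prove it in order to record its dependence on the length of the interval. Fourier transforms are unitary.

\begin{lemma}\label{lem:hor}
Let $P$ be a polynomial of degree six, $\lambda\in\R$, $\ell>0$, and $m=\sum_{j=0}^6\ell^{-j}|P^{(j)}|$. Let $\chi\in C_c^\infty(\R)$ be supported in an interval of length $\ell$, let $w\in L^2_{\rm loc}(\R)$, and put $h=\chi P(-i\partial_x)w$. Then, with an absolute constant $C$,
\[
\|e^{-\lambda x}\chi w\|\le C\Bigl\|\frac{\widehat h(\xi-i\lambda)}{m(\xi-i\lambda)}\Bigr\|_{L^2_\xi}+C\sum_{j=1}^6\ell^j\|e^{-\lambda x}\chi^{(j)}w\|.
\]
\end{lemma}

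\begin{proof}
Replacing $w$ by $e^{-\lambda x}w$ and $P$ by $P(\cdot-i\lambda)$, we may assume $\lambda=0$. Let $\mathcal N$ be the set of real $\xi$ within distance $1/(24\ell)$ of a root of $P$. Its measure is at most $1/(2\ell)$, and $|\widehat{\chi w}|^2\le\ell\|\chi w\|^2$. So $\mathcal N$ carries at most half of $\int|\widehat{\chi w}|^2$. Outside $\mathcal N$, factoring $P$ shows that $m\le C|P|$. Hence $\|\chi w\|\le C\|m^{-1}P\,\widehat{\chi w}\|$. It remains to use the Leibniz formula
\[
P(-i\partial_x)(\chi w)=h-\sum_{j=1}^6\frac{i^j}{j!}P^{(j)}(-i\partial_x)(\chi^{(j)}w)
\]
and the bound $|P^{(j)}|\le\ell^jm$.
\end{proof}

\section{Linear theory: well-posedness and smoothing}\label{s:lin}

Put $A=L+B^*B$. Let $L_\eta$ and $A_\eta$ be the operators on $\T$ obtained by replacing $\partial_y^2$ with $-\eta^2$. With $p$ as in \eqref{p}, the symbol of $i\tau+L_\eta$ is $ip(k)/k$.

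\subsection{Stationary estimates}
All the constants in this subsection are independent of $(\tau,\eta)\in\R^2$.

\begin{lemma}\label{lem:level}
Let $\epsilon>0$ and $0<\delta\le1/8$. If $v,F\in C^\infty(\T)$ and $p(-i\partial_x)v=\partial_x^4F$, then
\[
\|v\|\le C_\epsilon\delta^{-\epsilon}\bigl(\|F\|_{L^2(\{g<\delta\})}+\delta^{-1}\|gv\|\bigr).
\]
\end{lemma}

\begin{proof}
Since $\max g\ge1/(2\pi)>\delta$, each component $U$ of $\{g<\delta\}$ is an arc, of some length $\ell\le2\pi$, and $g=\delta$ at its endpoints. Take a smooth function $\chi_0$ equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$. Then $\chi=\mathbf 1_U\chi_0(g/\delta)$ belongs to $C_c^\infty(U)$.

Choose an integer $n\ge\max(6,6/\epsilon)$ and put $d=\min(\ell,\delta^{1/n})$. On each subinterval of $U$ of length $d$, the interpolation inequality for derivatives gives
\[
d^j|g^{(j)}|\le C\bigl(\sup\nolimits_Ug+d^n\|g^{(n)}\|_\infty\bigr)\le C\delta,\qquad j\le n.
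\]
Thus $|\chi^{(j)}|\le Cd^{-j}$, and so $\ell^j|\chi^{(j)}|\le C\delta^{-\epsilon}$ for $j\le6$.

Apply Lemma \ref{lem:hor} with $P=p$ and $\lambda=0$. We have
\begin{equation}\label{leib}
\chi\partial_x^4F=\sum_{j=0}^4(-1)^j\binom4j\partial_x^{4-j}(\chi^{(j)}F),
\end{equation}
and $|\xi|^{4-j}\le C|p^{(j+2)}(\xi)|\le C\ell^{j+2}m(\xi)$. The derivatives of $\chi$ vanish where $g<\delta/3$. Therefore
\[
\|\chi v\|\le C\delta^{-\epsilon}\bigl(\|F\|_{L^2(U)}+\delta^{-1}\|gv\|_{L^2(U)}\bigr).
\]
Summing the squares over all components bounds $v$ on $\{g\le\delta/3\}$. Elsewhere $|v|\le3\delta^{-1}|gv|$.
\end{proof}

\begin{lemma}\label{lem:stat}
If $v,f,q\in C^\infty(\T)$ have mean zero and $(i\tau+L_\eta)v=f+B^*q$, then
\[
\|v\|_{\cH^\sigma}\le C\bigl(\|f\|_{\cH^{-3/2}}+\|q\|+\|Bv\|+\|v\|\bigr).
\]
\end{lemma}

\begin{proof}
Let $(\varphi_N)$ be a Littlewood--Paley decomposition and let $N\ge8$ be dyadic. With $\tilde\varphi(\xi)=-(i\xi)^{-3}\varphi(\xi)$ we have
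\[
p(-i\partial_x)\varphi_Nv=\partial_x^4F,\qquad F=N^{-3}\tilde\varphi_N\bigl(f+GD_x^{5/2}q\bigr).
\]
By \eqref{comm}, $\tilde\varphi_NGD_x^{5/2}q$ differs from $g\tilde\varphi_ND_x^{5/2}q$ by a term of norm at most $CN^{3/2}\|q\|$. Hence
\[
\|F\|_{L^2(\{g<1/N\})}\le CN^{-3/2}\bigl(\|f\|_{\cH^{-3/2}}+\|q\|\bigr).
\]
Using both parts of \eqref{comm} with $r=1$, and then \eqref{glaeser}, we also get
\begin{align*}
\|g\varphi_Nv\|&\le\|\varphi_N(gv)\|+N^{-1}\|(\varphi')_N(g'v)\|+CN^{-3}\|v\|_{\cH^1}\\
&\le CN^{-5/2}\bigl(\|Bv\|+\|v\|_{\cH^1}\bigr).
\end{align*}
Lemma \ref{lem:level} with $\delta=1/N$ now yields
\[
\|\varphi_Nv\|\le CN^{\epsilon-3/2}\bigl(\|f\|_{\cH^{-3/2}}+\|q\|+\|Bv\|+\|v\|_{\cH^1}\bigr).
\]
Take $\epsilon<3/2-\sigma$, multiply by $N^\sigma$ and sum. The frequencies $N<8$ are bounded by $C\|v\|$. Since $\sigma>1$, the term $\|v\|_{\cH^1}$ is absorbed by interpolation.
\end{proof}

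\subsection{The closed-loop semigroup}
The operator $A_\eta$ is elliptic, with principal symbol $i\beta\xi^5+g^2|\xi|^5$. With domain $\cH^5(\T)$ it is therefore closed, and its adjoint $-L_\eta+B^*B$ has the same domain. Both are accretive. Hence $-A_\eta$ generates a contraction semigroup $S_\eta(t)$ on $L^2_0(\T)$. It preserves the domains $\cH^{5n}$ of the powers of $A_\eta$, with bounds that are uniform in $t$ and locally uniform in $\eta$.

Through the Fourier transform in $y$, the $S_\eta(t)$ define a contraction semigroup $S(t)$ on $L^2_0(\Omega)$. It preserves real functions. It also preserves the dense space $\mathcal E$ of functions in $\bigcap_r\cH^r$ with bounded transverse frequencies. The adjoint $S(t)^*$ corresponds to $(-\beta,-\gamma)$, so all our results apply to it as well.

\begin{proposition}\label{prop:lin}
Let $s\ge0$, $v_0\in H^s_0$ and $D_x^{-\sigma}f,\,q\in L^2(0,T;H^s_0)$. The problem
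\begin{equation}\label{lin}
\partial_tv+Av=f+B^*q,\qquad v(0)=v_0,
\end{equation}
has a unique solution in $C([0,T];L^2_0)$. It satisfies
\begin{gather}
\|v\|_{W^s_T}\le C\bigl(\|v_0\|_{H^s}+\|D_x^{-\sigma}f\|_{L^2_TH^s}+\|q\|_{L^2_TH^s}\bigr),\label{linest}\\
\tfrac12\|v(t)\|^2+\int_0^t\|Bv\|^2=\tfrac12\|v_0\|^2+\operatorname{Re}\int_0^t\bigl(\langle f,v\rangle+(q,Bv)\bigr).\label{energy}
\end{gather}
Moreover, $S(t)$ is bounded from $L^2_0$ to $\cH^s$ for each $t>0$.
\end{proposition}

\begin{proof}
Uniqueness follows by testing against $S(t_1-t)^*\phi$ with $\phi\in\mathcal E$. By density, it suffices to prove the rest when $v_0\in\mathcal E$ and $f,q$ are finite sums of elements of $\mathcal E$ multiplied by smooth functions of $t$. Duhamel's formula then gives a smooth solution, and \eqref{energy} is immediate.

\step{1}{Zero initial data}
Let $v_0=0$. Extend $f$ and $q$ by zero outside $[0,T]$, and extend $v$ accordingly. Let $w,\tilde f,\tilde q$ be the Fourier transforms in $(t,y)$ of $e^{-t}v,e^{-t}f,e^{-t}q$. For almost every $(\tau,\eta)$,
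\[
(i\tau+L_\eta)w=(\tilde f-w)+B^*(\tilde q-Bw).
\]
Taking the real part of the product with $w$, and applying Lemma \ref{lem:stat}, gives
\begin{align*}
\|w\|^2+\|Bw\|^2&\le\|\tilde f\|_{\cH^{-\sigma}}\|w\|_{\cH^\sigma}+\|\tilde q\|\,\|Bw\|,\\
\|w\|_{\cH^\sigma}&\le C\bigl(\|\tilde f\|_{\cH^{-\sigma}}+\|\tilde q\|+\|Bw\|+\|w\|\bigr).
\end{align*}
Together these imply $\|w\|_{\cH^\sigma}+\|Bw\|\le C(\|\tilde f\|_{\cH^{-\sigma}}+\|\tilde q\|)$. By Plancherel's theorem and \eqref{energy},
\[
\|v\|_{Z_T}\le C\bigl(\|f\|_{L^2_T\cH^{-\sigma}}+\|q\|_{L^2_TL^2}\bigr).
\]

\step{2}{The case $s=0$}
Let $-\partial_t\phi+A^*\phi=f$ and $\phi(T)=0$. Then $\int_0^T(S(t)v_0,f)\,dt=(v_0,\phi(0))$. Step 1, applied to $\phi$, gives $\|S(\cdot)v_0\|_{L^2_T\cH^\sigma}\le C\|v_0\|$. With \eqref{energy} this yields $\|S(\cdot)v_0\|_{Z_T}\le C\|v_0\|$. By Minkowski's inequality we may also add a source $f_0\in L^1_TL^2_0$ to the right side of \eqref{lin}. Thus
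\begin{equation}\label{Z}
\|v\|_{Z_T}\le C\bigl(\|v_0\|+\|f_0\|_{L^1_TL^2}+\|f\|_{L^2_T\cH^{-\sigma}}+\|q\|_{L^2_TL^2}\bigr).
\end{equation}
For $f_0=0$ we have $(\partial_t+L)v=f+B^*(q-Bv)$, so \eqref{linest} holds with $s=0$.

\step{3}{Higher regularity}
We first note that if $\partial_tz+Az=K_{-s}^*h$ and $z(0)=0$, then
\begin{equation}\label{dual}
\|z\|_{Z_T}\le CT^\kappa\|h\|_{L^2_TL^2}.
\end{equation}
Indeed, if $-\partial_t\phi+A^*\phi=f_0+f_1+B^*q_1$ and $\phi(T)=0$, then
\[
\int_0^T(z,f_0+f_1+B^*q_1)\,dt=\int_0^T(h,K_{-s}\phi)\,dt,
\]
and we apply \eqref{Ksmall} and \eqref{Z} to $\phi$. Now $w=D_x^sv$ solves
\[
\partial_tw+Aw=D_x^sf+B^*(D_x^sq-K_sw)+K_{-s}^*h,\qquad h=D_x^sq-Bw-K_sw.
\]
By \eqref{Z}, \eqref{dual} and \eqref{Ksmall},
\[
\|w\|_{Z_T}\le C\bigl(\|v_0\|_{\cH^s}+\|f\|_{L^2_T\cH^{s-\sigma}}+\|q\|_{L^2_T\cH^s}\bigr)+CT^\kappa\|w\|_{Z_T}.
\]
The last term is absorbed for small $T$, and iteration removes this restriction. The same bound holds for $\|w\|_{W_T}$, because $(\partial_t+L)w=D_x^sf+D_x^sB^*D_x^{-s}h$. Applying Step 2 to each $\Pi_Mv$ and summing completes the proof of \eqref{linest}.

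Finally, the bound for $w$ shows that for $r\ge0$ and $0<t\le T_0$,
\[
\|S(t)v_0\|_{\cH^{r+1}}^2\le\frac Ct\int_0^t\|S(t')v_0\|_{\cH^{r+1}}^2\,dt'\le\frac Ct\|v_0\|_{\cH^r}^2 .
\]
Iterating this inequality gives the last assertion.
\end{proof}

\subsection{Limits of the smoothing effect}
The next result is not needed later. It shows that the number $3/2$ cannot be increased in general.

\begin{proposition}\label{prop:sharp}
Let $r,r'\ge0$, and suppose that
\[
\|D_x^r\langle\partial_y\rangle^{r'}S(\cdot)v\|_{L^2(0,1;L^2)}\le C\|v\|\quad\text{for all }v\in\mathcal E.
\]
Then $r'=0$. If $g$ vanishes on an arc, then $r\le2$. If in addition $\beta\gamma>0$, then $r\le3/2$.
\end{proposition}

\begin{proof}
The hypothesis passes to each $S_\eta$ (by continuity in $\eta$ when $Y=\R$). Suppose that $v\in C^\infty(\T)$ has mean zero and $\|(i\tau+A_\eta)v\|\le M\|v\|$, with $M\ge1$. Then $\|S_\eta(t)v-e^{i\tau t}v\|\le Mt\|v\|$, so $|(S_\eta(t)v,v)|\ge\|v\|^2/2$ for $t\le1/(2M)$. It follows that
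\[
\langle\eta\rangle^{r'}\|v\|\le CM^{1/2}\|v\|_{\cH^{-r}}.
\]
For $v=e^{ix}$ and $p(1)=0$, we can take $M$ independent of $\eta$. Hence $r'=0$.

Next let $v=\partial_x(e^{iNx}\phi)$ with $N$ real and large, where $\phi\neq0$ is smooth and supported in an arc on which $g=0$. Then $Bv=0$, $\|v\|\sim N$ and $\|v\|_{\cH^{-r}}\le CN^{1-r}$. Also
\[
(i\tau+A_\eta)v=-e^{iNx}p(N-i\partial_x)\phi .
\]
Choose $\tau$ so that $p(N)=0$. Then $p'(N)=5\beta N^5-\gamma\eta^2/N$. For $\eta=0$ we can take $M=CN^4$, so $r\le2$. If $\beta\gamma>0$, let $\eta$ be a large integer and define $N$ by $5\beta N^6=\gamma\eta^2$. Then $M=CN^3$ is admissible, so $r\le3/2$.
\end{proof}

\section{Nonlinear theory: global well-posedness}\label{s:non}

From now on the spaces $Z_T$ and $W^s_T$ are taken with $\sigma=7/5$.

\subsection{Strichartz and bilinear estimates}
For $Y=\R$ or $\T$ and intervals $I$ of bounded length,
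\begin{equation}\label{str}
\|e^{it\partial_y^2}\phi\|_{L^4(I\times Y)}\le C|I|^{1/8}\|\phi\|_{L^2(Y)}.
\end{equation}
On $\R$ this follows from the $L^8_tL^4_y$ Strichartz estimate. On $\T$ it follows from Bourgain's inequality $\|w\|_{L^4}\le C\|\langle\tau+\eta^2\rangle^{3/8}\widehat w\|_{L^2}$ \cite{Bo}, applied to the solution cut off smoothly to a time interval of length comparable to $|I|$.

\begin{lemma}\label{lem:L4}
For $u\in W_T$ we have $\|u\|_{L^4((0,T)\times Y;H^{1/20}(\T))}\le CT^{1/200}\|u\|_{W_T}$.
\end{lemma}

\begin{proof}
On the $k$th mode, $e^{-tL}$ equals $e^{i\gamma t\partial_y^2/k}$ up to a phase. Rescale time in \eqref{str} and use Minkowski's inequality. For $\phi$ with frequencies $N\le|k|<2N$ this gives
\[
\|e^{-tL}\phi\|_{L^4(I\times Y;L^2_x)}\le C(N|I|)^{1/8}\|\phi\|.
\]
Suppose that $V(t)$ has these frequencies and is constant on each interval of a partition of $[0,T]$ into pieces of length $h$. Summing fourth powers, we obtain
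\begin{equation}\label{stepf}
\|e^{-tL}V\|^4_{L^4_{t,y}L^2_x}\le CN^{1/2}h^{-1/2}\|V\|_{L^\infty_TL^2}^2\|V\|_{L^2_TL^2}^2 .
\end{equation}

Let $\|u\|_{W_T}=1$, let $u_N$ be the part of $u$ with $N\le|k|<2N$, and put $U=e^{tL}u_N$. Then
\[
\|U\|_{L^\infty_TL^2}\le1,\qquad\|U\|_{L^2_TL^2}\le N^{-7/5},\qquad\|\partial_tU\|_{L^2_TL^2}\le CN^{5/2}.
\]
Let $U_j$ be obtained by averaging $U$ over the dyadic subintervals of $[0,T]$ of length $h_j=2^{-j}T$. Put $V_0=U_0$ and $V_j=U_j-U_{j-1}$. Then $U=\sum_jV_j$ uniformly in $t$, and $\|V_j\|_{L^\infty_TL^2}\le2$. Using Poincar\'e's inequality in $t$ for $j\ge1$, we have
\[
\|V_0\|_{L^2_TL^2}\le\min(N^{-7/5},h_0^{1/2}),\qquad\|V_j\|_{L^2_TL^2}\le C\min(N^{-7/5},h_jN^{5/2}).
\]
Take geometric means, giving the second entry the weight $13/25$ for $j=0$ and $13/50$ for $j\ge1$. In both cases $\|V_j\|^2_{L^2_TL^2}\le CN^{-3/4}h_j^{13/25}$. By \eqref{stepf},
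\[
\|e^{-tL}V_j\|_{L^4_{t,y}L^2_x}\le CN^{-1/16}h_j^{1/200}.
\]
We sum over $j$, and then over dyadic $N$, using $1/20<1/16$.
\end{proof}

\begin{lemma}\label{lem:bil}
For $s\ge0$,
\[
\|D_x^{-7/5}\partial_x(uv)\|_{L^2_TH^s}\le CT^{1/100}\bigl(\|u\|_{W^s_T}\|v\|_{W_T}+\|u\|_{W_T}\|v\|_{W^s_T}\bigr).
\]
\end{lemma}

\begin{proof}
On $\T$ we have $H^{1/20}\subset L^{20/9}$ and $L^{10/9}\subset H^{-2/5}$. Therefore
\begin{equation}\label{prod}
\|uv\|_{H^{-2/5}(\T)}\le C\|u\|_{H^{1/20}(\T)}\|v\|_{H^{1/20}(\T)}.
\end{equation}
H\"older's inequality in $(t,y)$ and Lemma \ref{lem:L4} give the case $s=0$.

Let $s>0$. For the derivatives in $x$, apply \eqref{prod} to the functions whose Fourier coefficients in $x$ are the moduli of the original ones, and use $|k_1+k_2|^s\le C(|k_1|^s+|k_2|^s)$. For the derivatives in $y$, let $u^>=\sum_{M'\ge M/4}\Pi_{M'}u$ and $u^<=u-u^>$. Then $\Pi_M(uv)=\Pi_M(u^>v+u^<v^>)$ and $\|u^<\|_{W_T}\le\|u\|_{W_T}$. By the case $s=0$,
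\begin{multline*}
\|\Pi_M\partial_x(uv)\|_{L^2_T\cH^{-7/5}}\\
\le CT^{1/100}\sum_{M'\ge M/4}\bigl(\|\Pi_{M'}u\|_{W_T}\|v\|_{W_T}+\|u\|_{W_T}\|\Pi_{M'}v\|_{W_T}\bigr).
\end{multline*}
Multiply by $M^s$ and apply Young's inequality for sequences.
\end{proof}

\subsection{The closed-loop equation}
Let $\cB(u,v)$ be the solution of \eqref{lin} with $v_0=0$, $q=0$ and $f=-\frac12\partial_x(uv)$. For $0<\epsilon\le1$ put $\tri u=\|u\|_{W_T}+\epsilon\|u\|_{W^s_T}$. Proposition \ref{prop:lin} and Lemma \ref{lem:bil} give
\begin{equation}\label{tri}
\begin{aligned}
\tri{S(\cdot)u_0}&\le C_1\bigl(\|u_0\|+\epsilon\|u_0\|_{H^s}\bigr),\\
\tri{\cB(u,v)}&\le C_1T^{1/100}\tri u\,\tri v,
\end{aligned}
\end{equation}
with $C_1$ independent of $\epsilon$.

\begin{proposition}\label{prop:gwp}
The existence, regularity and uniqueness assertions of Theorem \ref{thm:stab} hold. The solution satisfies
\begin{equation}\label{mass}
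\|u(t)\|^2+2\int_0^t\|Bu\|^2=\|u_0\|^2 .
\end{equation}
If $\|u_0\|\le R$, then
\begin{equation}\label{unit}
\|u\|_{W^s_1}\le C(s,R)\|u_0\|_{H^s},\qquad\|u(1)-S(1)u_0\|_{H^s}\le C(s,R)\|u_0\|\,\|u_0\|_{H^s}.
\end{equation}
\end{proposition}

\begin{proof}
Assume $u_0\ne0$ and take $\epsilon=\|u_0\|/\|u_0\|_{H^s}$. Let $T\le1$ satisfy $16C_1^2RT^{1/100}\le1$. By \eqref{tri}, the map $u\mapsto S(\cdot)u_0+\cB(u,u)$ is a contraction on the real functions with $\tri u\le4C_1\|u_0\|$. Its fixed point satisfies $\|u\|_{W^s_T}\le4C_1\|u_0\|_{H^s}$.

For almost every $(t,y)$ we have $u(t,\cdot,y)\in H^1(\T)$, so $\int_\T u^2\partial_xu\,dx=0$. Hence \eqref{energy} gives \eqref{mass}. The time $T$ depends only on $s$ and $R$, so the solution is global, and iteration gives the first bound in \eqref{unit}. The second follows from the first, used with the indices $0$ and $s$, and from Lemma \ref{lem:bil}. Applying Proposition \ref{prop:lin} with $7/5\le\sigma<3/2$ gives the stated smoothing.

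The solution belongs to $\mathcal U_T$ by Lemma \ref{lem:L4}. Conversely, any solution in $\mathcal U_T$ has $\partial_x(u^2)\in L^2_T\cH^{-7/5}$ by \eqref{prod}, so it lies in $W_T$ by Proposition \ref{prop:lin}. Two such solutions satisfy $u-v=\cB(u+v,u-v)$. By \eqref{tri} with $s=0$, they coincide on successive short intervals.
\end{proof}

\section{Unique continuation}\label{s:ucp}

\subsection{A Carleman estimate}
In this subsection constants depend only on $\beta$ unless otherwise indicated. Let $0<\ell\le9$ and $\lambda\ge\max(1,1/\ell)$, and put
\[
\zeta=\xi-i\lambda,\qquad m=\sum_{j=0}^6\ell^{-j}|p^{(j)}(\zeta)|.
\]
For distributions on $\R^3$ with bounded support in $x$, define
\[
\|h\|_{(\lambda)}=\|e^{-\lambda x}h\|_{L^2(\R^3)},\qquad\|h\|_*=\bigl\|m^{-1}\widehat h(\tau,\zeta,\eta)\bigr\|_{L^2(d\tau\,d\xi\,d\eta)}.
\]

\begin{lemma}\label{lem:star}
The following estimates hold:
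\begin{align}
\|\partial_x^jh\|_*&\le C\ell^2\lambda^{j-4}\|h\|_{(\lambda)},&&0\le j\le4,\label{sx}\\
\|\partial_yh\|_*&\le C\ell^2\lambda^{-1}\|h\|_{(\lambda)},\label{sy}\\
\|\partial_th\|_*&\le C\|\partial_xh\|_{(\lambda)},\label{st}\\
\|\partial_x^jh\|_*&\le C\lambda^{-1/2}\|e^{-\lambda x}h\|_{L^2_tL^1_{x,y}},&&0\le j\le2.\label{s1}
\end{align}
\end{lemma}

\begin{proof}
From $p''(\zeta)=30\beta\zeta^4$ we get $|\zeta|^4\le C\ell^2m$, which gives \eqref{sx}. Since $\tau=p'-6\beta\zeta^5$, we have $|\tau|\le C|\zeta|m$, which gives \eqref{st}. Since $\gamma\eta^2=p-\zeta p'+5\beta\zeta^6$ and $\ell|\zeta|\ge1$,
\[
\eta^2\le C\ell^2|\zeta|^2m\le C\ell^4|\zeta|^{-2}m^2 .
\]
This gives \eqref{sy}.

To prove \eqref{s1}, fix $\xi\ne0$ and put $M=|\zeta|^3$, $b=\gamma\xi/|\zeta|^2$ and $c=\beta\operatorname{Re}\zeta^5$. Then $\operatorname{Re}(p/\zeta)=\tau+c+b\eta^2$, so
\[
|\zeta|^2\bigl((\tau+c+b\eta^2)^2+M^2\bigr)\le Cm^2 .
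\]
For $H\in\mathcal S(\R^2_{t,y})$, integration in $\tau$ gives
\begin{multline*}
\iint\frac{|\widehat H(\tau,\eta)|^2\,d\tau\,d\eta}{(\tau+c+b\eta^2)^2+M^2}\\
=\frac1{2M}\iint e^{-M|t-t'|+ic(t-t')}\bigl(e^{-ib(t-t')\partial_y^2}H(t),H(t')\bigr)\,dt\,dt'.
\end{multline*}
The operator $e^{it\partial_y^2}$ maps $L^1(\R)$ to $L^\infty(\R)$ with norm at most $|t|^{-1/2}$. By Young's inequality, the right side is at most $CM^{-3/2}|b|^{-1/2}\|H\|^2_{L^2_tL^1_y}$. This bound extends to $L^2_tL^1_y$ by density.

Let $H$ be the Fourier transform of $e^{-\lambda x}h$ in $x$, evaluated at $\xi$. Its norm in $L^2_tL^1_y$ is at most $\|e^{-\lambda x}h\|_{L^2_tL^1_{x,y}}$. Hence
\[
\|\partial_x^jh\|_*^2\le C\|e^{-\lambda x}h\|^2_{L^2_tL^1_{x,y}}\int_\R|\zeta|^{2j-11/2}|\xi|^{-1/2}\,d\xi .
\]
For $j\le2$ the integral converges and equals $C\lambda^{2j-5}\le C\lambda^{-1}$.
\end{proof}

\begin{proposition}\label{prop:carl}
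There is $C_0=C_0(\beta)\ge1$ with the following property. Let $\chi\in C_c^\infty(\R_x)$ be supported in an interval of length $\ell\le9$, and let $\theta(t,y)$ be smooth and bounded together with its derivatives. Suppose that $v\in L^2(\R^3)$, that $\|a\|_{L^\infty_tL^2_{x,y}}\le R$, and that $\cP v+\partial_x^2(av)=F$ near $\supp(\chi\theta)$. If $\lambda\ge C_0(1+R^2)+1/\ell$, then
\begin{equation}\label{carl}
\begin{aligned}
\|\chi\theta v\|_{(\lambda)}\le{}&C_0\|\chi\theta F\|_*+C_\chi\bigl\|\mathbf 1_{\supp\chi'}(|\theta|+|\theta_t|)v\bigr\|_{(\lambda)}\\
&+C_0\ell^2\Bigl(\frac{\|\chi\theta_tv\|_{(\lambda)}}{\lambda^3}+\frac{\|\chi\theta_yv\|_{(\lambda)}}{\lambda}+\frac{\|\chi\theta_{yy}v\|_{(\lambda)}}{\lambda^4}\Bigr),
\end{aligned}
\end{equation}
where $C_\chi$ depends only on $\beta$ and $\chi$.
\end{proposition}

\begin{proof}
Put $w=\theta v$. Take the Fourier transform in $(t,y)$, apply Lemma \ref{lem:hor} with $P=p$, and integrate in $(\tau,\eta)$. We get
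\[
\|\chi w\|_{(\lambda)}\le C\|\chi\cP w\|_*+C_\chi\|\mathbf 1_{\supp\chi'}w\|_{(\lambda)}.
\]
By the equation,
\begin{align*}
\chi\cP w={}&\chi\theta F-\partial_x^2(a\chi w)+2\partial_x(a\chi'w)-a\chi''w\\
&+\partial_x(\chi\theta_tv)-\chi'\theta_tv+2\gamma\partial_y(\chi\theta_yv)-\gamma\chi\theta_{yy}v .
\end{align*}
The second line is estimated by \eqref{sx} and \eqref{sy}. By \eqref{s1} and the Cauchy--Schwarz inequality in $(x,y)$, the three terms containing $a$ contribute at most
\[
CR\lambda^{-1/2}\bigl(\|\chi w\|_{(\lambda)}+\|\chi'w\|_{(\lambda)}+\|\chi''w\|_{(\lambda)}\bigr).
\]
If $C_0$ is large, then $CR\lambda^{-1/2}\le1/2$ and the first of these terms is absorbed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ucp}}
We first reduce to a solution that vanishes on one side of a plane, and then move the plane.

\step{1}{Cutting the solution at a density point}
Let $x_0\in X$ be a density point of $E$. We claim that $\mathbf 1_{\{x>x_0\}}v$ also solves \eqref{pot}. For $\phi\in C_c^\infty(I\times J)$, put
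\[
V_\phi(x)=\iint v\phi\,dt\,dy,\qquad U_\phi(x)=\iint av\phi\,dt\,dy .
\]
These functions are in $L^1_{\rm loc}(X)$ and vanish a.e.\ on $E$. Equation \eqref{pot} is equivalent to
\[
\beta V_\phi^{(6)}+U_\phi''-V_{\phi_t}'+\gamma V_{\phi_{yy}}=0\quad\text{for all }\phi .
\]
Set $w_j=V_\phi^{(j)}$ for $0\le j\le3$, $w_4=\beta V_\phi^{(4)}+U_\phi$ and $w_5=w_4'-V_{\phi_t}$. Then
\begin{equation}\label{sys}
w_j'=w_{j+1}\ \ (j\le2),\quad\beta w_3'=w_4-U_\phi,\quad w_4'=w_5+V_{\phi_t},\quad w_5'=-\gamma V_{\phi_{yy}}.
\end{equation}
Reading \eqref{sys} from right to left shows that every $w_j$ is locally absolutely continuous. The derivative of such a function vanishes a.e.\ on its zero set. Reading \eqref{sys} from left to right, we find that $w_0,\dots,w_5$ vanish a.e.\ on $E$. By continuity they vanish at $x_0$. Therefore \eqref{sys} remains true when all the functions in it are multiplied by $\mathbf 1_{\{x>x_0\}}$, and the claim follows.

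The reflection $(t,x)\mapsto(-t,-x)$ preserves the form of \eqref{pot}. It thus suffices to prove the theorem when $0\in X$ and $v=0$ for $x<0$.

\step{2}{Advancing by a short distance}
Write $z=(t,y)$, and let $D(z,r)$ denote the open disc. Let $\ell\le1/(16C_0)$. Suppose that $[x_*-\ell,x_*+\ell]\times\overline{D(z_*,\ell^2)}$ is contained in $Q$, and that $v=0$ on $(x_*-\ell,x_*)\times D(z_*,\ell^2)$. We claim that $v=0$ on $(x_*,x_*+\ell/4)\times D(z_*,\ell^2/4)$.

Translate $(x_*,z_*)$ to the origin, and replace $a$ and $v$ by zero outside this cylinder. Take $\chi\in C_c^\infty(-\ell/4,3\ell/4)$ equal to $1$ on $[0,\ell/2]$. Take a nonnegative $\vartheta\in C_c^\infty(D(0,\ell^2))$ equal to $1$ on $D(0,\ell^2/2)$. Put
\[
\theta(z)=\vartheta(z)\exp\bigl(-2\lambda|z|^2/\ell^3\bigr).
\]
With constants independent of $\lambda$,
\[
|\theta_t|,\ |\theta_y|\le4\lambda\ell^{-1}\theta+Ce^{-\lambda\ell/2},\qquad|\theta_{yy}|\le C\lambda^2\theta+C\lambda e^{-\lambda\ell/2}.
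\]
We have $x\ge0$ on $\supp v$, and $x\ge\ell/2$ where $v\ne0$ in $\supp\chi'$. Thus \eqref{carl} with $F=0$ gives, for large $\lambda$,
\[
\|\chi\theta v\|_{(\lambda)}\le\bigl(4C_0\ell+C\lambda^{-2}\bigr)\|\chi\theta v\|_{(\lambda)}+C\lambda e^{-\lambda\ell/2}.
\]
The first term on the right is absorbed. On $(0,\ell/4)\times D(0,\ell^2/4)$ we have $e^{-\lambda x}\chi\theta\ge e^{-3\lambda\ell/8}$. Letting $\lambda\to\infty$ proves the claim.

\step{3}{Iteration}
Fix a positive $x_1\in X$ and a disc with $\overline{D(z_0,r)}\subset I\times J$. Let $\ell$ be small. By Step 2 and induction,
\[
v=0\quad\text{on }\{x<n\ell/4\}\times D(z_0,r-n\ell^2),\qquad0\le n\le\lceil4x_1/\ell\rceil .
\]
The total loss in the radius is $O(\ell)$. Letting $\ell\to0$ gives $v=0$ on $\{x<x_1\}\times D(z_0,r)$. Hence $v=0$ in $Q$.

For two solutions $u_1,u_2$ of \eqref{kploc}, apply this result with $v=u_1-u_2$ and $a=(u_1+u_2)/2$. \qed

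\begin{remark}\label{rem:eps}
Let $x\in\T$, let $E$ be an arc, and add $\varepsilon\partial_xD_x^5v$ to \eqref{pot}, with $\varepsilon\ne0$. The conclusion then follows from the argument of \cite{LR}. The equation shows that $V_\phi^{(6)}$ and its Hilbert transform both vanish on $E$. So do the positive and negative frequency parts of $V_\phi^{(6)}$. A distribution with one-sided spectrum that vanishes on an arc is zero. Thus $V_\phi$ is constant, and it vanishes on $E$. This covers the case $\varepsilon>0$ of \cite[Theorem 1.1]{CN}, where square integrability on $\T\times\R$ forces $c(t)=0$.
\end{remark}

\subsection{A quantitative version}
The function $Gu$ only measures how far $u$ is from being independent of $x$ in the strip. The next result shows that this is enough.

\begin{proposition}\label{prop:quant}
Let $T>0$, $\nu\in\{0,1\}$ and $f\in L^2(0,T;\cH^{-3})$. Let $u\in L^\infty(0,T;L^2_0(\Omega))$ satisfy
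\[
\partial_tu+Lu+\tfrac\nu2\partial_x(u^2)=f,\qquad\nu\|u\|_{L^\infty_TL^2}\le R .
\]
There is $C_T$ such that for all $\lambda\ge C_T(1+R^2)$,
\[
\|u\|_{L^2(T/3,2T/3;L^2)}\le e^{10\lambda}\bigl(\|Gu\|_{L^2_TL^2}+\|f\|_{L^2_T\cH^{-3}}\bigr)+e^{-\lambda}\|u\|_{L^2_TL^2}.
\]
\end{proposition}

\begin{proof}
Put $\mathcal O=\|Gu\|_{L^2_TL^2}+\|f\|_{L^2_T\cH^{-3}}$. Constants may depend on $T$. After a translation, $g>0$ on $[-r,r]$ for some $0<r\le1$.

\step{1}{Subtracting a local average}
Take $\rho\in C_c^\infty(-r,r)$ with $\int\rho=1$, and put
\[
c(t,y)=\int\rho u\,dx,\qquad v=u-c,\qquad a=\tfrac\nu2(u+c).
\]
For $|x|\le r$ we have $v=Gu/g-\int\rho\,(Gu/g)\,dx$. Hence
\begin{equation}\label{vstrip}
\|v\|_{L^2((0,T)\times(-r,r)\times Y)}\le C\mathcal O .
\end{equation}
Also $\|a\|_{L^\infty_TL^2}\le CR$. Since $u$ has mean zero, $\|u(t)\|\le\|v(t)\|\le C\|u(t)\|$. As $c$ does not depend on $x$,
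\[
\cP v+\partial_x^2(av)=F:=\partial_xf-\gamma c_{yy}.
\]
Integrate this equation against $\rho(x)$. Since $\int\rho v\,dx=0$, we find $\gamma c_{yy}=\partial_th_1+h_2+h_3$, where
\[
h_1=\int\rho'v\,dx,\qquad h_2=-\int\bigl(\beta\rho^{(6)}v+\rho'f\bigr)dx,\qquad h_3=-\int\rho''av\,dx .
\]
By \eqref{vstrip},
\[
\|h_1\|_{L^2_{t,y}}+\|h_2\|_{L^2_{t,y}}\le C\mathcal O,\qquad\|h_3\|_{L^2_tL^1_y}\le CR\,\mathcal O .
\]

\step{2}{Choice of the cutoffs}
Let $\ell=9$, and let $\chi\in C_c^\infty(-r,2\pi+r)$ equal $1$ on $[0,2\pi]$. Put
\[
\theta(t,y)=\vartheta(t)e^{-\lambda\phi(t)}\psi(y).
\]
Here $\vartheta\in C_c^\infty(0,T)$ equals $1$ on $[T/6,5T/6]$. The smooth function $\phi\ge0$ vanishes on $[T/3,2T/3]$ and equals $10$ outside $(T/6,5T/6)$. If $Y=\R$, then $\psi=1$. If $Y=\T$, then $\psi\in C_c^\infty(\R)$ equals $1$ on $[0,2\pi]$. The functions $\chi,\vartheta,\psi$ take values in $[0,1]$.

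Regard $a,v,F$ as periodic functions, and replace $a$ and $v$ by zero outside a fixed neighborhood of $\supp(\chi\theta)$ that meets only finitely many periods. Then Proposition \ref{prop:carl} applies when $\lambda\ge C(1+R^2)$.

\step{3}{Estimate of the terms in \eqref{carl}}
On $\supp\chi$ we have $e^{-\lambda x}\le e^\lambda$. To treat $\partial_xf=\partial_x^4(\partial_x^{-3}f)$, use \eqref{leib} and \eqref{sx}. Next write
\[
\chi\theta\,\partial_th_1=\partial_t(\chi\theta h_1)-\chi\theta_th_1,
\]
and use \eqref{st} and \eqref{sx}, noting that $\partial_x(\chi\theta h_1)=\chi'\theta h_1$. For $h_2$ use \eqref{sx}, and for $h_3$ use \eqref{s1}. Altogether,
\[
\|\chi\theta F\|_*\le C\lambda e^\lambda\mathcal O .
\]
Modulo $2\pi$, the support of $\chi'$ lies in $(-r,r)$. By \eqref{vstrip}, the second term on the right of \eqref{carl} obeys the same bound.

Since $|\theta_t|\le C\lambda\theta+Ce^{-10\lambda}\psi$,
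\[
\|\chi\theta_tv\|_{(\lambda)}\le C\lambda\|\chi\theta v\|_{(\lambda)}+Ce^{-9\lambda}\|u\|_{L^2_TL^2}.
\]
If $Y=\R$, then $\theta_y=0$. If $Y=\T$, periodicity in $y$ gives
\[
\|\chi\theta_yv\|_{(\lambda)}+\|\chi\theta_{yy}v\|_{(\lambda)}\le C\|\chi\theta v\|_{(\lambda)}.
\]
For large $\lambda$, the multiples of $\|\chi\theta v\|_{(\lambda)}$ on the right of \eqref{carl} are therefore absorbed. Since $e^{-\lambda x}\ge e^{-7\lambda}$ on $[0,2\pi]$, we conclude that
\[
e^{-7\lambda}\|u\|_{L^2(T/3,2T/3;L^2)}\le C\lambda e^\lambda\mathcal O+Ce^{-9\lambda}\|u\|_{L^2_TL^2}.
\]
This implies the assertion once $C_T$ is large enough.
\end{proof}

\section{Stabilization and controllability}\label{s:ctrl}

\subsection{Observability and linear stabilization}
Let $u$ be either the solution given by Proposition \ref{prop:gwp}, with $\|u_0\|\le R$, or the linear solution $S(t)u_0$. In the second case we take $\nu=0$ and $R=0$. In both cases \eqref{mass} holds, so $\|u(t)\|$ is nonincreasing. We apply Proposition \ref{prop:quant} with $f=-B^*Bu$, noting that $\|Gu\|+\|f\|_{\cH^{-3}}\le C\|Bu\|$. This gives
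\[
(T/3)^{1/2}\|u(T)\|\le Ce^{10\lambda}\|Bu\|_{L^2_TL^2}+T^{1/2}e^{-\lambda}\|u_0\|.
\]
By \eqref{mass}, $\|u_0\|\le\|u(T)\|+\sqrt2\,\|Bu\|_{L^2_TL^2}$. Taking $\lambda=C_T(1+R^2)$ with $C_T$ large, and then enlarging $C_T$, we obtain \eqref{obs}. Using \eqref{mass} once more,
\begin{equation}\label{contr}
\|u(T)\|^2\le\bigl(1-2e^{-C_T(1+R^2)}\bigr)\|u_0\|^2 .
\end{equation}
In particular, $\|S(T)\|_{L^2_0\to L^2_0}<1$ for every $T>0$. Fix $\mu>0$ such that $\|S(1)\|\le e^{-\mu}$.

\begin{proposition}\label{prop:lindecay}
For all $s\ge0$ and $t\ge0$, we have $\|S(t)v\|_{H^s}\le C_se^{-\mu t}\|v\|_{H^s}$.
\end{proposition}

\begin{proof}
The case $s=0$ follows from the semigroup property, and $S(t)$ commutes with $\langle\partial_y\rangle^s$. For $t\ge1$, the last assertion of Proposition \ref{prop:lin} gives $\|S(t)v\|_{\cH^s}\le C\|S(t-1)v\|$. For $t\le1$ we use \eqref{linest}.
\end{proof}

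\subsection{Nonlinear stabilization: proof of Theorem \ref{thm:stab}}
Only \eqref{decay} remains to be proved. Applying \eqref{contr} on each interval $[n,n+1]$ shows that $\sum_n\|u(n)\|\le C(R)$. By \eqref{unit},
\[
u(n+1)=S(1)u(n)+r_n,\qquad\|r_n\|_{H^s}\le C(s,R)\|u(n)\|\,\|u(n)\|_{H^s}.
\]
Hence $u(n)=S(n)u_0+\sum_{j<n}S(n-1-j)r_j$. By Proposition \ref{prop:lindecay}, the numbers $b_n=e^{\mu n}\|u(n)\|_{H^s}$ satisfy
\[
b_n\le C_sb_0+C(s,R)\sum_{j<n}\|u(j)\|\,b_j .
\]
The discrete Gronwall lemma gives $b_n\le C(s,R)b_0$. This is \eqref{decay} at integer times, and \eqref{unit} extends it to all $t\ge0$. \qed

\subsection{Exact controllability of the linear system}
For this system the operator of the Hilbert Uniqueness Method \cite{Li} can be written explicitly.

\begin{proposition}\label{prop:hum}
Let $T>0$. There is a linear map $\mathcal C$, bounded from $H^s_0$ to $L^2(0,T;H^s_0)$ for every $s\ge0$ and preserving real functions, with the following property. The solution $\mathcal K\phi$ of \eqref{lin} with $v_0=0$, $f=0$ and $q=\mathcal C\phi$ satisfies $(\mathcal K\phi)(T)=\phi$.
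\end{proposition}

\begin{proof}
Put $\mathcal M=S(T)S(T)^*$. Since $A+A^*=2B^*B$, differentiating $S(t)S(t)^*$ on $\mathcal E$ gives
\[
2\int_0^TS(t)B^*BS(t)^*\,dt=\mathrm{Id}-\mathcal M .
\]
As $\|\mathcal M\|<1$, the operator $\mathrm{Id}-\mathcal M$ is invertible on $L^2_0$. Its inverse commutes with $\langle\partial_y\rangle^s$ and equals $\mathrm{Id}+\mathcal M(\mathrm{Id}-\mathcal M)^{-1}$. Since $\mathcal M$ maps $L^2_0$ into $\cH^s$, the inverse is bounded on $H^s_0$. Define
\[
(\mathcal C\phi)(t)=2BS(T-t)^*(\mathrm{Id}-\mathcal M)^{-1}\phi .
\]
This map is bounded by \eqref{linest} and \eqref{Ksmall}. The identity $(\mathcal K\phi)(T)=\phi$ follows from Duhamel's formula and density.
\end{proof}

\subsection{Nonlinear controllability: proof of Theorem \ref{thm:ctrl}}
We treat the two alternatives in turn.

\step{1}{Data that are small in $L^2$}
Let $d_0=\|u_0\|+\|u_1\|$ and $d_s=\|u_0\|_{H^s}+\|u_1\|_{H^s}$. We may assume $d_0>0$, and we use the norm $\tri\cdot$ with $\epsilon=d_0/d_s$. For real $u\in W^s_T$ define
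\[
z_u=S(\cdot)u_0+\cB(u,u),\qquad\Gamma u=z_u+\mathcal K\bigl(u_1-z_u(T)\bigr).
\]
Then $\Gamma u$ takes the values $u_0$ and $u_1$ at the times $0$ and $T$. By \eqref{tri} and Propositions \ref{prop:lin} and \ref{prop:hum}, there is $C_2=C_2(s,T)$ such that
\[
\tri{\Gamma u}\le C_2d_0+C_2\tri u^2,\qquad\tri{\Gamma u-\Gamma v}\le C_2\bigl(\tri u+\tri v\bigr)\tri{u-v}.
\]
If $d_0\le\delta(s,T):=1/(8C_2^2)$, then $\Gamma$ is a contraction on the ball $\tri u\le2C_2d_0$. Its fixed point solves \eqref{ctrl} with $q=\mathcal C(u_1-z_u(T))$. We have $\|u\|_{W_T}\le2C_2d_0$ and $\|u\|_{W^s_T}\le2C_2d_s$. By Lemma \ref{lem:bil}, it follows that $\|q\|_{L^2_TH^s}\le Cd_s$.

\step{2}{Arbitrary data}
As in \cite{LRZ}, we combine stabilization with time reversal. Let $u^-$ be the closed-loop solution with datum $u_0$. Let $u^+$ be the closed-loop solution with parameters $(-\beta,-\gamma)$ and datum $-u_1$. By \eqref{decay} with $s=0$, there is $T_1=T_1(s,R)$ such that
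\[
\|u^-(t)\|+\|u^+(t)\|\le\delta(s,1)\quad\text{for }t\ge T_1 .
\]
Let $T\ge T_*(s,R):=2T_1+1$ and $t_1=(T-1)/2$.

On $[0,t_1]$ take $u=u^-$ and $q=0$. On $[t_1+1,T]$ take $u(t)=-u^+(T-t)$. This function satisfies $\partial_tu+Lu+u\partial_xu=B^*Bu$, which is the equation in \eqref{ctrl} with $q=2Bu$, and $u(T)=u_1$. On $[t_1,t_1+1]$, join the two pieces by Step 1. The bound for $q$ follows from Step 1, \eqref{decay}, \eqref{unit} and \eqref{Ksmall}. \qed

\section{Concluding remarks and perspectives}\label{s:end}

\subsection{Other feedback laws}
Proposition \ref{prop:quant} does not depend on the form of the feedback. Replace $B$ by $D_x^rG$, with $0\le r\le3$. The proof of \eqref{contr} then shows that every solution in $C([0,\infty);L^2_0)$ which satisfies the corresponding identity \eqref{mass} decays exponentially in $L^2$. We have constructed such solutions only for $r=5/2$.

\subsection{Remaining questions}
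Theorem \ref{thm:ucp} allows any set $E$ of positive measure, but Proposition \ref{prop:quant} uses an open strip. We do not know whether observability holds from $E\times Y$. We have not decided whether the endpoint gain $\sigma=3/2$ holds. Finally, for large data the control time in Theorem \ref{thm:ctrl} depends on their size, and the argument above does not give arbitrarily short times.

\end{document}
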